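\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,textwidth=166mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\MP}{\mathrm{MI}_{\mathrm{pow}}}
\newcommand{\ML}{\mathrm{MI}_{\mathrm{log}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pa}{\boldsymbol\theta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Beyond Sufficient Conditions:\\ The Local Mass of Variational Minimisers}
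\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Xu, He and Moka gave sufficient conditions, in terms of a local divergence (RE-KL), for an approximation to keep the Mass Indices of its target. Their theorem does not say what the minimiser of a variational objective does. We compute the Mass Indices of mean-field minimisers, for RE-KL of every order and for both directions of KL. For a class of posteriors that includes anisotropic poles and zeros, the Power Mass Index of every minimiser is determined by a finite-dimensional fixed-point equation. For power-log likelihoods we obtain both indices explicitly, and they are both preserved only if the likelihood has neither a pole nor a zero. Optimising over finite mixtures of products never raises the power index above its mean-field value, although the ELBO gap tends to zero. For arbitrary targets with $K$ blocks we prove a sharp lower bound on the minimiser's local mass at orders below $1/K$. We also make the original RE-KL criterion necessary and sufficient.

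\section{Introduction}

The Mass Indices of Xu, He and Moka \cite{XHM} describe the probability $p(B_r(\pa))$ of a shrinking ball. If this probability is of order $r^a(\log(1/r))^b$ in dimension $d$, the power index is $d/a$ and the logarithmic index is $b$. Those authors show that a sequence can converge to $p$ in KL divergence with the wrong power index throughout \cite[Theorem~4.4]{XHM}. Their main positive result on approximation \cite[Theorem~5.8]{XHM} has two parts. If the normalised RE-KL on small balls stays uniformly below $1$, the indices of $p$ and $q$ agree. If it stays bounded, they are ordered.

Both hypotheses already require knowledge of $q$ near $\pa$. In variational inference, $q$ is known only as the solution of a global optimisation problem, and \cite{XHM} points out that its theorem does not characterise such solutions. This paper determines their Mass Indices from the target alone.

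Split the parameter into $K$ blocks, and let $q$ minimise the global RE-KL of order $\alpha$ over all product measures. Suppose that the posterior has mass about $r^{I(t)}$ where the $i$th block is at distance about $r^{t_i}$ from $\pa_i$ for each $i$. Our main result, Theorem~\ref{thm:main}, shows that the $i$th factor of $q$ has small-ball exponent $\zeta_i$, where $\zeta$ is the unique solution of
\[
 \zeta_i=\min_{t\ge0,\ t_i=1}\{(1-\alpha)I(t)+\alpha\,\zeta\cdot t\},\qquad i=1,\dots,K .
\]
The variational problem need not be convex, and the conclusion holds for every minimiser. The theorem also covers both directions of KL.

For the power-log likelihoods studied in \cite{XHM}, the solution caps the prior exponents at a common level, and we find the logarithmic index as well (Theorem~\ref{thm:powerlog}). The answer has a phase transition. Consider a planar posterior with a pole $\|x\|^{-3/2}$, whose power index is $4$. Its minimisers have power index $2(1-2\alpha)/(1-\alpha)$ for $\alpha<1/3$. At $\alpha=1/3$ they have power index $1$ and logarithmic index $6$. For $\alpha>1/3$ they have the indices of a Gaussian.

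Two further results go beyond this setting. First, optimal mixtures of $M$ products have power index at most the mean-field value, for every $M$ (Theorem~\ref{thm:mixture}). The discontinuity under KL convergence, which \cite{XHM} obtains by modifying the target near $\pa$, therefore occurs along exact ELBO maximisers over nested families. Second, for arbitrary targets and $\alpha<1/K$, optimality alone forces a lower bound on local mass (Theorem~\ref{thm:universal}). Its exponent and the threshold $1/K$ are both sharp.

Before turning to minimisers, we give an elementary sharpening of \cite[Theorem~5.8]{XHM} for arbitrary pairs of measures (Theorem~\ref{thm:criterion}). It provides a necessary and sufficient condition, and it quantifies the critical regime in which the normalised divergence tends to $1$.

\section{Related work}

\paragraph{Local divergences and local dimensions.}
The closest work is \cite{XHM}, from which we take the Mass Indices, RE-KL and the power-log likelihood model. The power index is a reciprocal local dimension \cite{Heurteaux}. Earlier studies of divergences on small regions include \cite{Avlogiaris,Bailey}. These works compare two given measures. In our main results one of the measures is defined by an optimisation problem.

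\paragraph{Variational inference.}
The coordinate equations for factorised approximations are classical, for KL \cite{Blei} and for $\alpha$-divergences \cite{Minka}. Rigorous treatments for KL appear in \cite{LMY,ArneseLacker}. We reprove the versions we need, and our contribution is the analysis of their solutions near a singularity. Margossian, Pillaud-Vivien and Saul \cite{MPS} order divergences by the variances of factorised Gaussian approximations to Gaussian targets. The monotonicity in Theorem~\ref{thm:main} is an ordering of a different quantity, which is constant over Gaussian distributions. Mixtures of products go back at least to \cite{JJ}; see \cite{LGL} for a recent use in sparse regression.

\paragraph{R\'enyi measures of dependence.}
Lapidoth and Pfister \cite{LP} and Tomamichel and Hayashi \cite{TH} study the minimum R\'enyi divergence to product measures on finite alphabets. For two blocks, \cite{LP} proves convexity when $\alpha\le1/2$ in our convention and evaluates the minimum for diagonal distributions. The threshold $1/K$ and the exponent $(1-\alpha)/(1-K\alpha)$ thus appear there for $K=2$, and our Example~\ref{ex:cubes} adapts their diagonal example.

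\paragraph{Singular models.}
Bhattacharya, Pati and Plummer \cite{BPP} show that the mean-field ELBO recovers the leading term of the log evidence for singular models in normal form. That result concerns the optimal value as the sample size grows. We keep the data fixed and study the optimiser near a point.

\section{Preliminaries}

\paragraph{Measure-theoretic notation.}
Let $\Theta=\R^d=\R^{d_1}\times\dots\times\R^{d_K}$, with $K\ge2$ whenever blocks are used. We write $\mu_i$ for the $i$th marginal of $\mu$, and $\mu_{-i}=\bigotimes_{j\ne i}\mu_j$ when $\mu$ is a product. The unit vectors of $\R^K$ are $\be_i$, their sum is $\mathbf 1$, and $|t|=\sum_i|t_i|$. Inequalities between vectors are coordinatewise. The symbols $\lesssim$ and $\asymp$ denote comparison up to positive constants.

For $\alpha\in(0,1)$, let $q^\alpha p^{1-\alpha}$ be the measure with density $(\mathrm dq/\mathrm d\nu)^\alpha(\mathrm dp/\mathrm d\nu)^{1-\alpha}$ with respect to $\nu=p+q$. For $\alpha=0$ this symbol means $p$. Its total mass is $A_\alpha(q,p)$. The R\'enyi divergence is $R_\alpha(q\|p)=(\alpha-1)^{-1}\log A_\alpha(q,p)$ for $\alpha\in(0,1)$, and $R_1=\KL$. Jensen's inequality gives $R_\alpha\le\KL$.

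\begin{lemma}[Lower semicontinuity; Theorem 19 of \cite{vEH}]\label{lem:lsc}
On a Polish space and for $\alpha\in(0,1]$, $R_\alpha(q\|p)$ is weakly lower semicontinuous in the pair $(q,p)$.
\end{lemma}

We also use the chain rule for KL and two standard forms of the Gibbs variational principle. For measurable $\psi\ge0$,
\begin{equation}\label{eq:DV}
 \int\psi\dd q\le\KL(q\|p)+\log\int e^\psi\dd p .
\end{equation}
For measurable $k$ with values in $[0,\infty]$, the functional $v\mapsto\KL(v\|p)+\int k\dd v$, if not identically infinite, has the unique minimiser $v\propto e^{-k}p$.

\paragraph{Problem formulation.}
The target is a probability measure $p$, usually a posterior $p=L\pi_0$. Here $L$ is the likelihood divided by the marginal likelihood. Let $\Q_M$ be the set of mixtures of at most $M$ product probability measures on $\Theta$, so that $\Q_1$ is the mean-field family. An \emph{$\alpha$-minimiser in $\Q_M$} is a minimiser over $q\in\Q_M$, with finite value, of
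\[
 R_\alpha(q\|p)\quad\text{if }0<\alpha\le1,\qquad\qquad \KL(p\|q)\quad\text{if }\alpha=0 .
\]
Thus $\alpha=1$ is ELBO maximisation and $\alpha=0$ is inclusive KL.

\section{The local mass framework}

\subsection{Mass Indices and RE-KL}

We recall the definitions of \cite{XHM} in an equivalent form.

\begin{definition}[Mass Indices]
Let $\underline a_\mu$ and $\overline a_\mu$ be the lower and upper limits of $\log\mu(B_r(\pa))/\log r$ as $r\downarrow0$. The upper and lower Power Mass Indices are $\overline{\MI}_{\mathrm{pow}}(\mu,\pa)=d/\underline a_\mu$ and $\underline{\MI}_{\mathrm{pow}}(\mu,\pa)=d/\overline a_\mu$. If the two limits have a common value $a_\mu$, we call it the \emph{exponent} of $\mu$ and put $\MP(\mu,\pa)=d/a_\mu$. If $0<a_\mu<\infty$, the Logarithmic Mass Index is
\[
 b_\mu=\ML(\mu,\pa)=\lim_{r\downarrow0}\frac{\log\bigl(r^{-a_\mu}\mu(B_r(\pa))\bigr)}{\log\log(1/r)},
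\]
when this limit exists.
\end{definition}

The box $Q_r=\prod_iB_r(\pa_i)$ lies between $B_r(\pa)$ and $B_{\sqrt Kr}(\pa)$, so it may replace the ball in these definitions. In particular, exponents and finite logarithmic indices add over the factors of a product measure.

\begin{definition}[RE-KL]
For $\alpha\in(0,1)$ and a Borel set $E$,
\[
 D_\alpha^E(q\|p)=p(E)+\frac{\alpha\,q(E)-(q^\alpha p^{1-\alpha})(E)}{1-\alpha}.
\]
If $p(E)>0$, the normalised divergence is $\overline D_\alpha^E(q\|p)=D_\alpha^E(q\|p)/p(E)$.
\end{definition}

Since $D_\alpha^\Theta=(1-A_\alpha)/(1-\alpha)$, minimising $R_\alpha$ is the same as minimising the global RE-KL.

\subsection{An exact RE-KL criterion}

\begin{theorem}[Exact directional criterion]\label{thm:criterion}
Let $\alpha\in(0,1)$, let $p$ and $q$ have finite exponents at $\pa$, and write $B_r=B_r(\pa)$. In the statements involving $b_p$ and $b_q$, assume that both exist and are finite.

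\textnormal{(i)} We have
\[
 \lim_{r\downarrow0}\frac{\log\bigl(1+\overline D_\alpha^{B_r}(p\|q)\bigr)}{\log(1/r)}=(a_q-a_p)_+ .
\]
Hence $\MP(q,\pa)\ge\MP(p,\pa)$ if and only if this limit is zero. If $a_p=a_q$, the same limit with denominator $\log\log(1/r)$ equals $(b_p-b_q)_+$.

\textnormal{(ii)} Let $\sigma\ge0$, and suppose that $\overline D_\alpha^{B_{r_n}}(q\|p)\le1-\delta_n$ along one sequence $r_n\downarrow0$. If $\delta_n=r_n^{\sigma+o(1)}$, then
\[
 a_p\le a_q\le a_p+\sigma/\alpha .
\]
If $\delta_n=(\log(1/r_n))^{-\sigma+o(1)}$, then $a_q=a_p$ and $b_p-\sigma/\alpha\le b_q\le b_p$. In both cases $\sigma/\alpha$ is optimal.
\end{theorem}

\paragraph{Interpretation.}
When the exponents and logarithmic indices exist and are finite, both parts of \cite[Theorem~5.8]{XHM} are special cases. Boundedness can be relaxed to subpolynomial growth, which is also necessary. The uniform margin below $1$ can be relaxed to a slowly vanishing margin along one sequence of radii. Part~(i) also shows that checking such conditions for a minimiser amounts to comparing its exponent with that of $p$. We now compute that exponent.

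\section{Local mass of variational minimisers}

Examples are in Appendix~\ref{app:examples}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{The Power Mass Index of a mean-field minimiser}

We measure the closeness of each block to $\pa$ on a logarithmic scale, by
\[
 t_i(x)=\log_+\frac1{\|x_i-\pa_i\|},\qquad t=t(x)=(t_1,\dots,t_K).
\]
Throughout, $G(x)=\sum_ig_i(x_i)$ denotes a sum of non-negative, measurable, locally bounded functions. It allows the likelihood to decay at infinity.

\begin{assumption}[Product prior]\label{as:prior}
We have $\pi_0=\bigotimes_{i=1}^K\pi_i$, and each $\pi_i$ has an exponent $a_i\in(0,\infty)$ at $\pa_i$. Write $\ba=(a_1,\dots,a_K)$.
\end{assumption}

\begin{assumption}[Posterior profile]\label{as:profile}
There is a continuous function $I$ on $[0,\infty)^K$, homogeneous of degree one and positive away from $0$, such that for every $\varepsilon\in(0,1)$ and some $c_\varepsilon>0$,
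\[
 \textnormal{(a)}\quad L\ge c_\varepsilon\,e^{\ba\cdot t-I(t)-\varepsilon|t|-G}\quad\pi_0\text{-a.e.},
 \qquad\qquad
 \textnormal{(b)}\quad\int e^{(1-\varepsilon)I(t)}\dd p<\infty .
\]
\end{assumption}

\begin{assumption}[Integrability for KL]\label{as:end}
If $\alpha\in\{0,1\}$, then $\KL(p\|\pi_0)<\infty$. If $\alpha=1$, then also $\int G\dd p<\infty$.
\end{assumption}

The factors $\pi_i$ need not have densities. Only the measure $L\pi_0$ matters, so dependence in the prior can be moved into $L$. Condition~(b) holds whenever $L\le C_\varepsilon e^{\ba\cdot t-I(t)+\varepsilon|t|}$ for every $\varepsilon>0$. Indeed, its integrand times $L$ is then at most $Ce^{\ba\cdot t-c|t|}$ for some $c>0$, and this function is $\pi_0$-integrable.

\begin{theorem}[Power Mass Index of mean-field minimisers]\label{thm:main}
Let $\alpha\in[0,1]$, and suppose that Assumptions~\ref{as:prior}--\ref{as:end} hold. For $\alpha<1$, the system
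\begin{equation}\label{eq:fixed}
 \zeta_i=\min_{t\ge0,\ t_i=1}\{(1-\alpha)I(t)+\alpha\,\zeta\cdot t\},\qquad i=1,\dots,K,
\end{equation}
has a unique solution $\zeta\in[0,\infty)^K$, and its entries are positive. For $\alpha=1$, put $\zeta_i=I(\be_i)$.

An $\alpha$-minimiser in $\Q_1$ exists. For every such minimiser $q$, the factor $q_i$ has exponent $\zeta_i$ at $\pa_i$, and
\[
 \MP(q,\pa)=\frac d{\zeta_1+\dots+\zeta_K},
 \qquad\text{whereas}\qquad
 \MP(p,\pa)=\frac d{\min_{t\ge\mathbf 1}I(t)} .
\]
Each $\zeta_i$ is non-decreasing in $\alpha$.
\end{theorem}

\paragraph{Interpretation.}
The existence of $\MP(q,\pa)$, which is a hypothesis in \cite[Theorem~5.8]{XHM}, is part of the conclusion. The power index is preserved exactly when $\sum_i\zeta_i=\min_{t\ge\mathbf 1}I(t)$. Otherwise Theorem~\ref{thm:criterion}(i) gives the rate at which the normalised RE-KL diverges. An ELBO maximiser depends on $I$ only along the coordinate axes. Its power index is therefore unaffected by a singularity that requires several blocks to be small together.

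\subsection{Power-log likelihoods}

Suppose that for some $r_0\in(0,1)$ and $\gamma,\beta\in\R$,
\begin{equation}\label{eq:powerlog}
 L(x)\asymp\|x-\pa\|^\gamma\Bigl(\log\frac1{\|x-\pa\|}\Bigr)^\beta\ \text{ on }B_{r_0}(\pa)\setminus\{\pa\},
 \qquad e^{-G}\lesssim L\lesssim1\ \text{ outside }B_{r_0}(\pa).
\end{equation}
The local condition is that of \cite[Theorem~5.1]{XHM}. Some global condition is needed as well, because $q_i$ depends on $L$ at all values of the other blocks. Under Assumption~\ref{as:prior}, and if $\gamma>-\sum_ia_i$, the cited theorem gives
\[
 a_p=\gamma+\sum_ia_i,\qquad b_p=\beta+\sum_ib_i .
\]
The second formula holds whenever each $\pi_i$ has a finite logarithmic index $b_i$.

\begin{theorem}[Both Mass Indices under power-log likelihoods]\label{thm:powerlog}
Let $\alpha\in[0,1]$. Suppose that Assumption~\ref{as:prior} and \eqref{eq:powerlog} hold with $\gamma>-\sum_ia_i$, and that $\int G\dd p<\infty$ if $\alpha=1$. Then $\alpha$-minimisers in $\Q_1$ exist, and each minimiser $q$ satisfies the following.

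\textnormal{(i)} Let $\tau$ be the unique positive solution of
\begin{equation}\label{eq:tau}
 \tau=(1-\alpha)a_p+\alpha\sum_i\min\{a_i,\tau\}.
\end{equation}
Then $q_i$ has exponent $\min\{a_i,\tau\}$, and $\MP(q,\pa)=d\big/\sum_i\min\{a_i,\tau\}$.

\textnormal{(ii)} Suppose that each $\pi_i$ has a finite logarithmic index $b_i$. Define
\[
 \chi_i(\omega)=
 \begin{cases}
 b_i,&a_i<\tau,\\
 \max\{b_i,\omega+1\},&a_i=\tau,\\
 \omega,&a_i>\tau,
 \end{cases}
\]
and let $\omega$ be the unique real solution of
\begin{equation}\label{eq:omega}
 \omega=(1-\alpha)b_p+\alpha\sum_i\chi_i(\omega).
\end{equation}
Then $q_i$ has logarithmic index $\chi_i(\omega)$, and $\ML(q,\pa)=\sum_i\chi_i(\omega)$.
\end{theorem}

\begin{corollary}[When the indices are preserved]\label{cor:iff}
In Theorem~\ref{thm:powerlog}, the difference $\MP(q,\pa)-\MP(p,\pa)$ has the sign of $\gamma$, for every $\alpha\in[0,1]$. Under the hypothesis of part~\textnormal{(ii)}, $q$ and $p$ share both Mass Indices if and only if $\gamma=\beta=0$.
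\end{corollary}

\paragraph{Interpretation.}
Take $K=d$ scalar blocks with continuous positive prior densities, so that $a_i=1$ and $b_i=0$, and let $-d<\gamma<0$. Then $\tau<1$ exactly when $\alpha$ is below
\[
 \alpha_c=\frac{1-d-\gamma}{-\gamma}<\frac1d .
\]
Table~\ref{tab:phase} gives the three regimes. If $\gamma>1-d$, then $\alpha_c<0$ and every objective loses the pole completely. If $\alpha_c\ge0$ and $\beta=0$, the minimiser at the critical order has a positive logarithmic index, although the prior and posterior both have logarithmic index zero.

\begin{table}[ht]
\centering
\caption{Mass Indices for a regular product prior and a power-log pole.}
\label{tab:phase}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{@{}lcc@{}}
\toprule
Measure & $\MP$ & $\ML$\\
\midrule
Posterior & $\dfrac d{d+\gamma}$ & $\beta$\\
Minimiser, $\alpha<\alpha_c$ & $\dfrac{1-d\alpha}{(1-\alpha)(d+\gamma)}$ & $\dfrac{d(1-\alpha)\beta}{1-d\alpha}$\\
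Minimiser, $\alpha=\alpha_c$ & $1$ & $\dfrac{d\,(1+(1-\alpha)\beta)_+}{1-d\alpha}$\\
Minimiser, $\alpha>\alpha_c$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why finite mixtures are not enough}

\begin{theorem}[Optimal mixtures]\label{thm:mixture}
Under the hypotheses of Theorem~\ref{thm:main}, an $\alpha$-minimiser in $\Q_M$ exists for every $M\ge1$. Every such minimiser $q^{(M)}$ satisfies
\[
 \overline{\MI}_{\mathrm{pow}}(q^{(M)},\pa)\le\frac d{\zeta_1+\dots+\zeta_K}.
\]
If $\alpha\in(0,1]$, then $R_\alpha(q^{(M)}\|p)\to0$ as $M\to\infty$.
\end{theorem}

\paragraph{Interpretation.}
Fix a posterior as in Theorem~\ref{thm:powerlog} with $\gamma<0$, and take $\alpha=1$. The ELBO gap of $q^{(M)}$ tends to zero, yet
\[
 \sup_M\,\overline{\MI}_{\mathrm{pow}}(q^{(M)},\pa)\le\MP(\pi_0,\pa)<\MP(p,\pa).
\]
Even $\Q_1$ contains measures with every power index, so the right scale is available in each family. The objective never selects it.

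\subsection{A lower bound for arbitrary targets}

We now drop Assumptions~\ref{as:prior}--\ref{as:end}. For a probability measure $\nu$, let $\mathcal J_\alpha(\nu)=\inf_{v\in\Q_1}R_\alpha(v\|\nu)$. Up to the convention for the order and a constant factor, this is the $K$-block form of the dependence measure in \cite{LP,TH}.

\begin{theorem}[Mass covering below order $1/K$]\label{thm:universal}
Let $0<\alpha<1/K$, let $p$ be any probability measure on $\Theta$, and let $q$ be an $\alpha$-minimiser in $\Q_1$. For every Borel rectangle $E=\prod_iE_i$ with $p(E)>0$,
\begin{equation}\label{eq:cover}
 q(E)\ge\Bigl(p(E)\,e^{\mathcal J_\alpha(p)-\mathcal J_\alpha(p(\cdot\mid E))}\Bigr)^{K(1-\alpha)/(1-K\alpha)} .
\end{equation}
Consequently, at every $\pa$ in the support of $p$ with $\mathcal J_\alpha(p(\cdot\mid Q_r))=o(\log(1/r))$,
\begin{equation}\label{eq:coverMI}
 \underline{\MI}_{\mathrm{pow}}(q,\pa)\ge\frac{1-K\alpha}{K(1-\alpha)}\,\underline{\MI}_{\mathrm{pow}}(p,\pa).
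\end{equation}
The constant in \eqref{eq:coverMI} is optimal. For $\alpha\in[1/K,1]$, no positive constant can replace it.
\end{theorem}

The condition at $\pa$ involves only the target. It holds if $p(\cdot\mid Q_r)$ dominates $r^{o(1)}$ times some product probability measure, because $\nu\ge cv$ implies $R_\alpha(v\|\nu)\le\log(1/c)$. This covers atoms, and also hard constraints such as the vertex of a solid cone on which the density is bounded above and below.

\section{Conclusion}

The Mass Indices of mean-field minimisers can be computed from the target, with no assumption on the local behaviour of the approximation. Under power-log likelihoods, every objective between the two KL directions weakens a power pole, and finite mixtures do not repair the loss. Our exact formulas exclude atoms at $\pa_i$ and hard constraints, for which we have only Theorem~\ref{thm:universal}. We have not determined the logarithmic index for general profiles, or a matching lower bound for mixtures.

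\appendix

\section{Examples and Counterexamples}\label{app:examples}

In both appendices $\pa=0$.

\begin{example}[An anisotropic pole]
Let $\pi_0$ be the standard Gaussian on $\R^2$, and let $L\propto1+(|x_1|+x_2^2)^{-s}$ with $1<s<3/2$. Then $L\asymp e^{s\min\{t_1,2t_2\}}$, so Assumptions~\ref{as:prior}--\ref{as:end} hold with $G=0$ and
\[
 I(t)=t_1+t_2-s\min\{t_1,2t_2\}.
\]
The posterior exponent is $I(2,1)=3-2s$. The minima in \eqref{eq:fixed} are attained on a coordinate axis or on the ray through $(2,1)$. Substitution gives $\zeta_1=\min\{1,\tau/2\}$ and $\zeta_2=\min\{1,\tau\}$, where $\tau>0$ solves
\[
 \tau=(1-\alpha)(3-2s)+\alpha\bigl(\min\{2,\tau\}+\min\{1,\tau\}\bigr).
\]
\end{example}

\begin{example}[Group horseshoe]
Let $d\ge2$, let $x\mid\lambda\sim N(0,\lambda^2I_d)$ with $\lambda$ half-Cauchy, and take a Gaussian linear likelihood whose design has full column rank. Substituting $\lambda=\|x\|u$ in the scale mixture shows that the prior density is of order $\|x\|^{1-d}$ near $0$. Relative to a sufficiently wide isotropic Gaussian $\pi_0$, the posterior satisfies \eqref{eq:powerlog} with $\gamma=1-d$, $\beta=0$ and $G=C\|x\|^2$. Its power index is $d$, and $\alpha_c=0$. The fully factorised minimisers have $(\MP,\ML)=(1,d)$ for $\alpha=0$, and $(1,0)$ for every $\alpha>0$.
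\end{example}

\begin{example}[Sharpness of Theorem~\ref{thm:universal}]\label{ex:cubes}
Let $d=K$ and $F_n=(2^{-n-1},2^{-n})$ for $n\ge0$. Fix $a>0$, and let $p$ spread mass $w_n\propto2^{-an}$ uniformly over the cube $F_n^K$. Then $a_p=a$. The measure $p(\cdot\mid Q_r)$ dominates a fixed multiple of the uniform law on the largest of these cubes inside $Q_r$. Hence $\mathcal J_\alpha(p(\cdot\mid Q_r))$ is bounded.

For $q\in\Q_1$, put $y_n=K^{-1}\sum_iq_i(F_n)$, so that $\sum_ny_n\le1$. For $\alpha\in(0,1)$, H\"older's inequality and the AM--GM inequality give
\[
 A_\alpha(q,p)\le\sum_nw_n^{1-\alpha}\prod_iq_i(F_n)^\alpha\le\sum_nw_n^{1-\alpha}y_n^{K\alpha}.
\]
Equality holds throughout exactly when every $q_i$ spreads mass $y_n$ uniformly over each $F_n$.

If $K\alpha<1$, the last sum has the unique maximiser $y_n\propto w_n^{(1-\alpha)/(1-K\alpha)}$ with $\sum_ny_n=1$. Thus $a_q=Ka(1-\alpha)/(1-K\alpha)$, and \eqref{eq:coverMI} is an equality. If $K\alpha\ge1$, the last sum is at most $w_0^{1-\alpha}$, with equality only when $y_0=1$. The minimiser then has no mass near $0$, and its power index is $0$. The same holds for $\alpha=1$, because a product $q\ll p$ is carried by a single cube $F_n^K$, on which the least value of $\KL(q\|p)$ is $-\log w_n$.
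\end{example}

\section{Proofs}\label{app:proofs}

The constants $c,C$ are positive and finite, and may change from line to line.

\subsection{Additional lemmas}

For $\alpha<1$ and $y\in[0,\infty)^K$, define
\[
 T_i(y)=\min_{t\ge0,\ t_i=1}\{(1-\alpha)I(t)+\alpha\,y\cdot t\}.
\]
The minimum is attained because $I(t)\asymp|t|$. The first lemma uses the classical comparison argument for monotone concave maps \cite{Kras}.

\begin{lemma}[Comparison]\label{lem:compare}
The map $T$ sends the box $\prod_i[0,I(\be_i)]$ into itself. It has a unique fixed point $\zeta$, which lies in this box and has positive entries. If $y\le T(y)$ then $y\le\zeta$, and if $z\ge T(z)$ then $z\ge\zeta$. The fixed point is non-decreasing in $\alpha$.
\end{lemma}

\begin{proof}
The map is monotone and concave, and $T(0)\ge c\mathbf 1$. Hence
\[
 T(\lambda y)\ge\lambda T(y)+(1-\lambda)c\mathbf 1,\qquad0\le\lambda\le1 .
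\]
Suppose that $y\le T(y)$ and $z\ge T(z)$, and let $\lambda$ be the largest number in $[0,1]$ with $\lambda y\le z$. Then $z\ge T(\lambda y)\ge\lambda y+(1-\lambda)c\mathbf 1$. Maximality forces $\lambda=1$, so $y\le z$.

Taking $t=\be_i$ shows that $T$ preserves the box, so the Knaster--Tarski theorem gives a fixed point $\zeta$ there. The comparison above gives uniqueness and both inequalities, and $\zeta\ge T(0)\ge c\mathbf 1$. Finally, $y_i\le T_i(y)$ is equivalent to
\[
 y_i\le\min_{t\ge0,\ t_i=1}\Bigl\{I(t)+\frac\alpha{1-\alpha}\sum_{j\ne i}y_jt_j\Bigr\}.
\]
This inequality persists when $\alpha$ increases, which proves the last claim.
\end{proof}

\begin{lemma}[Stationarity and existence]\label{lem:stationary}
Let $p$ be a probability measure on a product of $K$ Polish spaces. Let $q$ be an $\alpha$-minimiser in $\Q_M$, and let the product measure $\mu$ be one of its components, with weight $w>0$. There is a constant $C$ such that, for every $i$ and every Borel set $F$ with $\mu_i(F)>0$,
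\begin{align}
 \mu_i(F)&\le C\,(\mu^\alpha p^{1-\alpha})(x_i\in F)&&\text{if }\alpha<1,\label{eq:stat}\\
 \KL\bigl(\mu(\cdot\mid x_i\in F)\,\big\|\,p\bigr)&\le C-\log\mu_i(F)&&\text{if }\alpha=1.\label{eq:statKL}
\end{align}
In both cases $\mu_i\lesssim p_i$. If $M=1$ and $\alpha<1$, the probability measure $q^\alpha p^{1-\alpha}/A_\alpha(q,p)$ has marginals $q_i$.

On $\Theta$, an $\alpha$-minimiser in $\Q_M$ exists whenever the objective is finite somewhere on $\Q_M$.
\end{lemma}

\begin{proof}
Put $\rho=\mathrm d\mu/\mathrm dq\le1/w$. The measure $q^\varepsilon=(1+\varepsilon f)q$ lies in $\Q_M$ for small $|\varepsilon|$ in each of the following cases:
\[
 f=\psi(x_i)\rho\quad\text{with $\psi$ bounded and }\int\psi\dd\mu_i=0,
 \qquad\text{or}\qquad f=\rho-1 .
\]
The first choice changes the factor $\mu_i$, and the second changes the mixture weights.

Let $\alpha<1$ and $m=q^\alpha p^{1-\alpha}$. Since the objective is finite, $m$ is nonzero and $m\ll q$. For $\alpha>0$ we have $A_\alpha(q^\varepsilon,p)=\int(1+\varepsilon f)^\alpha\dd m$. For $\alpha=0$ we have $\KL(p\|q^\varepsilon)=\KL(p\|q)-\int\log(1+\varepsilon f)\dd m$. As $f$ is bounded, differentiation at $\varepsilon=0$ gives $\int f\dd m=0$.

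By the first choice of $f$, the $i$th marginal of $\rho m$ is a multiple of $\mu_i$. By the second, the multiple is $A_\alpha(q,p)>0$. For $M=1$ we have $\rho=1$, which gives the claim about marginals. In general,
\[
 \rho m=\rho^{1-\alpha}\mu^\alpha p^{1-\alpha}\le w^{\alpha-1}\mu^\alpha p^{1-\alpha},
\]
which proves \eqref{eq:stat}. By H\"older's inequality, the right side of \eqref{eq:stat} is at most $C\mu_i(F)^\alpha p_i(F)^{1-\alpha}$. Hence $\mu_i\lesssim p_i$.

Let $\alpha=1$ and $\ell=\log(\mathrm dq/\mathrm dp)\in L^1(q)$. We have $\KL(q^\varepsilon\|p)=\KL(q^\varepsilon\|q)+\int\ell\dd q^\varepsilon$, and the first term is $O(\varepsilon^2)$. So $\int f\ell\dd q=0$. By the first choice of $f$, the function $x_i\mapsto\int\ell\dd\mu_{-i}$ equals a finite constant $\mu_i$-a.e. Since $\mathrm d\mu/\mathrm dp\le e^\ell/w$, this proves \eqref{eq:statKL}. The left side of \eqref{eq:statKL} is at least $-\log p_i(F)$, so again $\mu_i\lesssim p_i$.

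For existence, add a point at infinity to each $\R^{d_i}$. On the resulting compact space, $\Q_M$ is a continuous image of a weakly compact set of weights and factors. A minimiser therefore exists there by Lemma~\ref{lem:lsc}. Its components satisfy $\mu_i\lesssim p_i$, so they give no mass to the added points.
\end{proof}

\begin{lemma}[Coordinate equations]\label{lem:EL}
Let $p=L\pi_0$, where $\pi_0$ is a product and $L>0$ $\pi_0$-a.e. Let $q$ be an $\alpha$-minimiser in $\Q_1$. Then $q_i=u_i\pi_i$ for some densities $u_i$. If $\alpha<1$, then with $A=A_\alpha(q,p)$,
\begin{equation}\label{eq:EL}
 u_i(x_i)^{1-\alpha}=\frac1A\int L(x)^{1-\alpha}\prod_{j\ne i}u_j(x_j)^\alpha\dd\pi_{-i}>0\qquad\pi_i\text{-a.e.}
\end{equation}
If $\alpha=1$ and $\KL(p\|\pi_0)<\infty$, then
\begin{equation}\label{eq:ELKL}
 \log u_i(x_i)=\mathrm{const}+\int\log L(x)\dd q_{-i}\qquad\pi_i\text{-a.e.}
\end{equation}
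\end{lemma}

\begin{proof}
Let $L_i=\int L\dd\pi_{-i}$ be the density of $p_i$. Lemma~\ref{lem:stationary} gives densities $u_i\lesssim L_i$. For $\alpha=0$ it gives $u_i=L_i$, which is \eqref{eq:EL}.

For $0<\alpha<1$, call the integral in \eqref{eq:EL} $\Lambda(x_i)$. It is positive a.e.\ because $L$ is. Optimality says that $\int v^\alpha\Lambda\dd\pi_i\le A$ for every probability density $v$, with equality for $v=u_i$. By duality, $\Lambda$ has norm $A$ in $L^{1/(1-\alpha)}(\pi_i)$. The equality case of H\"older's inequality then gives \eqref{eq:EL}.

For $\alpha=1$, put $k(x_i)=\KL(q_{-i}\|p(\cdot\mid x_i))$. The chain rule gives $\KL(v\otimes q_{-i}\|p)=\KL(v\|p_i)+\int k\dd v$, so $u_i\propto e^{-k}L_i$. Since $u_j\lesssim L_j$ and $\KL(p_j\|\pi_j)\le\KL(p\|\pi_0)<\infty$, each $\KL(q_j\|\pi_j)$ is finite. Therefore
\[
 k=\sum_{j\ne i}\KL(q_j\|\pi_j)+\log L_i-\int\log L\dd q_{-i},
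\]
where the last integral is well defined in $[-\infty,\infty)$. This proves \eqref{eq:ELKL}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:criterion}}

\begin{proof}
Put $y=q(B_r)/p(B_r)$. H\"older's inequality gives $0\le(q^\alpha p^{1-\alpha})(B_r)\le y^\alpha p(B_r)$, so
\begin{equation}\label{eq:sandwich}
 1+\frac{\alpha y-y^\alpha}{1-\alpha}\le\overline D_\alpha^{B_r}(q\|p)\le1+\frac{\alpha y}{1-\alpha}.
\end{equation}
The lower bound is the one in \cite[Theorem~5.6]{XHM}. It is non-negative and grows linearly as $y\to\infty$. Hence $1+\overline D_\alpha^{B_r}(q\|p)\asymp\max\{1,y\}$, with constants depending only on $\alpha$. Exchanging $p$ and $q$ and taking logarithms proves (i).

If $\overline D_\alpha^{B_r}(q\|p)\le1-\delta$ with $\delta>0$, then \eqref{eq:sandwich} gives $y^\alpha-\alpha y\ge(1-\alpha)\delta$. Thus
\[
 ((1-\alpha)\delta)^{1/\alpha}\le y\le\alpha^{-1/(1-\alpha)} .
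\]
Now $y=r^{a_q-a_p+o(1)}$, and $y=(\log(1/r))^{b_q-b_p+o(1)}$ when $a_p=a_q$. Evaluating at $r=r_n$ gives the inequalities in (ii).

For optimality, let $\sigma>0$ and let $p$ be uniform on $(0,1)$. Let $q$ have density proportional to $\varphi^{1/\alpha}$, where $\varphi(x)=x^\sigma$ or $\varphi(x)=(\log(e/x))^{-\sigma}$. Then $(q^\alpha p^{1-\alpha})(B_r)\asymp r\varphi(r)$, while $q(B_r)\asymp r\varphi(r)^{1/\alpha}=o(r\varphi(r))$. Hence $1-\overline D_\alpha^{B_r}(q\|p)\asymp\varphi(r)$. The two choices of $\varphi$ give $a_q=a_p+\sigma/\alpha$ and $b_q=b_p-\sigma/\alpha$, respectively.
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:main} and~\ref{thm:mixture}}

\begin{proof}
The claims about $\zeta$, including monotonicity up to $\alpha=1$, follow from Lemma~\ref{lem:compare}.

We record two estimates. Assumption~\ref{as:prior} says that $\pi_j(t_j>s)=e^{-a_js+o(s)}$ as $s\to\infty$. In particular $t$ is finite $\pi_0$-a.e., and so $L>0$ $\pi_0$-a.e. By subtraction, for fixed $v,\delta>0$,
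\begin{equation}\label{eq:window}
 \pi_j\bigl(vs<t_j\le(1+\delta)vs\bigr)=e^{-a_jvs+o(s)} .
\end{equation}
Also, for each $\varepsilon>0$,
\begin{equation}\label{eq:axis}
 |I(t)-t_iI(\be_i)|\le\varepsilon t_i+C_\varepsilon\sum_{j\ne i}t_j .
\end{equation}
If $\sum_{j\ne i}t_j\le\delta t_i$ with $\delta$ small, this follows from homogeneity and continuity at $\be_i$. Otherwise it follows from $I(t)\le C|t|$.

\medskip\noindent\emph{Step 1: existence and vanishing of the gap.}
Let $D_N=\{x:1/N\le\|x_i\|\le N\text{ for all }i\}$, with $N$ large. On $D_N$, condition~(a) bounds $L$ below by a positive constant, so $\log L$ is $\pi_0$-integrable there. Choose refining finite partitions of $D_N$ into rectangles that generate its Borel sets, starting with the trivial partition. Let $f_n$ be the conditional expectation of $\min\{L,N\}$ under $\pi_0(\cdot\mid D_N)$ given the $n$th partition, extended by zero outside $D_N$.

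After normalisation, $f_n\pi_0$ is a finite mixture of products, and it is a product for the trivial partition. On $D_N$ the functions $f_n$ are uniformly bounded above and away from zero, and they converge a.e.\ to $\min\{L,N\}$ by martingale convergence. The KL divergences of these mixtures to $p$ are therefore finite. By dominated convergence they tend to a limit that is at most
\[
 -\log\int_{D_N}\min\{L,N\}\dd\pi_0 .
\]
This bound tends to zero as $N\to\infty$. Since $R_\alpha\le\KL$, for $\alpha\in(0,1]$ the infimum over $\Q_M$ is finite and tends to zero as $M\to\infty$. For $\alpha=0$ the objective is finite at $\pi_0$. Minimisers exist by Lemma~\ref{lem:stationary}.

\medskip\noindent\emph{Step 2: the posterior exponent.}
Let $v$ minimise $I$ on $\{t\ge\mathbf 1\}$. On $Q_{e^{-s}}$ we have $I(t)\ge sI(v)$. By (b) and Markov's inequality, $p(Q_{e^{-s}})\le e^{-sI(v)+o(s)}$.

Conversely, fix $\varepsilon>0$. The box $Q_{e^{-s}}$ contains the set on which $v_js<t_j\le(1+\delta)v_js$ for all $j$. If $\delta$ is small and $s$ is large, (a) gives $L\ge e^{s(\ba\cdot v-I(v)-\varepsilon)}$ on this set. By \eqref{eq:window}, its posterior mass is at least $e^{-s(I(v)+\varepsilon)+o(s)}$. Hence $a_p=I(v)$.

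\medskip\noindent\emph{Step 3: the upper mass bound, for every $M$.}
Let $\mu$ be a component, with positive weight, of an $\alpha$-minimiser in $\Q_M$. We claim that
\begin{equation}\label{eq:upper}
 \mu_i(t_i>s)\le e^{-\zeta_is+o(s)} .
\end{equation}
Suppose first that $\alpha<1$, and put
\[
 z_i=\min\Bigl\{I(\be_i),\ \liminf_{s\to\infty}\bigl(-s^{-1}\log\mu_i(t_i>s)\bigr)\Bigr\}.
\]
Fix $\lambda\in(0,1)$. Since $\mu$ is a product and $\mu\ll\pi_0$, the integral $\int e^{\lambda z\cdot t}\dd\mu$ is finite. On $\{t_i>s\}$, homogeneity gives $(1-\alpha)I(t)+\alpha z\cdot t\ge sT_i(z)$. By \eqref{eq:stat} and H\"older's inequality,
\[
 \mu_i(t_i>s)\le Ce^{-\lambda sT_i(z)}
 \Bigl(\int e^{\lambda z\cdot t}\dd\mu\Bigr)^\alpha
 \Bigl(\int e^{\lambda I(t)}\dd p\Bigr)^{1-\alpha}.
\]
The last integral is finite by (b). Letting $\lambda\uparrow1$ shows that the lower limit in the definition of $z_i$ is at least $T_i(z)$. Also $I(\be_i)\ge T_i(z)$ by Lemma~\ref{lem:compare}. Thus $z\ge T(z)$, and so $z\ge\zeta$.

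Suppose now that $\alpha=1$. Each $\int t_j\dd\mu_j$ is finite, by (b) and $\mu_j\lesssim p_j$. If $\mu_i(t_i>s)>0$, let $\mu^s=\mu(\cdot\mid t_i>s)$. This conditioning leaves the factors $\mu_j$, $j\ne i$, unchanged. For $\lambda\in(0,1)$ and $0<\varepsilon<I(\be_i)$, the inequalities \eqref{eq:axis}, \eqref{eq:DV} and \eqref{eq:statKL} give
\[
 \lambda(I(\be_i)-\varepsilon)s-C\le\int\lambda I(t)\dd\mu^s\le C-\log\mu_i(t_i>s),
\]
with $C$ independent of $s$. This proves \eqref{eq:upper}.

Multiplying \eqref{eq:upper} over $i$ and summing over the components gives $q^{(M)}(Q_r)\le r^{\sum_i\zeta_i+o(1)}$. Theorem~\ref{thm:mixture} follows.

\medskip\noindent\emph{Step 4: the lower mass bound, for $M=1$.}
Write $q_i=u_i\pi_i$ as in Lemma~\ref{lem:EL}. Let $\sigma_i$ be the supremum of those $\sigma\in\R$ for which $u_i\ge e^{\sigma t_i}$ holds $\pi_i$-a.e.\ on $\{t_i>s_0\}$, for some $s_0$. For every such $\sigma$ and every $\delta>0$, \eqref{eq:window} gives
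\[
 q_i(t_i>s)\ge e^{(\sigma-a_i-\delta|\sigma|)s+o(s)} .
\]
Consequently $y_i:=a_i-\sigma_i$ lies in $[0,\infty]$, and
\[
 \limsup_{s\to\infty}\bigl(-s^{-1}\log q_i(t_i>s)\bigr)\le y_i .
\]
In view of \eqref{eq:upper}, it remains to show that $y\le\zeta$.

Let $\alpha=1$. The functions $t_j$ and $g_j$ are $q_j$-integrable because $q_j\lesssim p_j$. Inserting (a) and \eqref{eq:axis} into \eqref{eq:ELKL} gives
\[
 \log u_i\ge(a_i-I(\be_i)-2\varepsilon)t_i-C_\varepsilon\qquad\text{a.e.\ on }\{t_i>0\}.
\]
Hence $y_i\le I(\be_i)=\zeta_i$.

Let $\alpha<1$. First restrict the integral in \eqref{eq:EL} to a fixed set
\begin{equation}\label{eq:fixedset}
 \{x_{-i}:0<t_j\le N\text{ for all }j\ne i\}
\end{equation}
of positive $\pi_{-i}$-measure. Since the $u_j$ are positive, (a) gives $u_i\ge ce^{-Ct_i}$ a.e.\ on $\{t_i>0\}$. So all the $\sigma_i$ and $y_i$ are finite.

Next fix $\varepsilon>0$ and $v\in(0,\infty)^K$ with $v_i=1$. For $x_i$ with $t_i=s$, restrict the integral in \eqref{eq:EL} to the set on which $v_js<t_j\le(1+\delta)v_js$ for all $j\ne i$. We bound $L$ by (a), each $u_j$ by the definition of $\sigma_j$, and the measure of the set by \eqref{eq:window}. For $\delta$ small enough, and for almost every $x_i$ with $s$ large enough, this gives
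\[
 (1-\alpha)\frac{\log u_i}s\ge(1-\alpha)\bigl(\ba\cdot v-I(v)\bigr)+\sum_{j\ne i}(\alpha\sigma_j-a_j)v_j-\varepsilon .
\]
Thus $(1-\alpha)\sigma_i$ is at least the right side. Letting $\varepsilon\downarrow0$ and substituting $\sigma_j=a_j-y_j$ yields
\[
 y_i\le(1-\alpha)I(v)+\alpha\,y\cdot v .
\]
By continuity, this holds for all $v\ge0$ with $v_i=1$. Hence $y\le T(y)$, and Lemma~\ref{lem:compare} gives $y\le\zeta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:powerlog}}

\begin{proof}
A dilation changes no index and maps minimisers to minimisers. After a dilation, \eqref{eq:powerlog} becomes
\begin{equation}\label{eq:h}
 e^{-G}h(\min_jt_j)\lesssim L\lesssim h(\min_jt_j)\quad\text{on }\Theta\setminus\{0\},
 \qquad h(s)=e^{-\gamma s}(1+s)^\beta .
\end{equation}

\medskip\noindent\emph{Step 1: the power index.}
By \eqref{eq:h} and the remark preceding Theorem~\ref{thm:main}, Assumption~\ref{as:profile} holds with
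\[
 I(t)=\ba\cdot t+\gamma s=a_ps+\sum_ja_j(t_j-s),\qquad s=\min_jt_j .
\]
Assumption~\ref{as:end} holds too, since $\log_+L\le C(1+|t|)$ is $p$-integrable by (b).

Divide the right side of \eqref{eq:tau} by $\tau$. For $\alpha<1$, the quotient decreases strictly from $\infty$ to $0$. For $\alpha=1$, it equals $K\ge2$ up to $\min_ja_j$ and then decreases strictly to $0$. So there is a unique positive solution. Evaluating the quotient at $\sum_ja_j$ shows that
\begin{equation}\label{eq:taucases}
 \tau\ge\sum_ja_j\quad\text{if $\alpha=1$ or $\gamma\ge0$},\qquad\qquad\tau<\sum_ja_j\quad\text{otherwise}.
\end{equation}

Put $\zeta_j=\min\{a_j,\tau\}$. For $\alpha=1$ this is $a_j=I(\be_j)$, as required. For $\alpha<1$, put $\kappa_j=(1-\alpha)a_j+\alpha\zeta_j>0$. By \eqref{eq:tau},
\[
 (1-\alpha)I(t)+\alpha\,\zeta\cdot t=\tau s+\sum_j\kappa_j(t_j-s).
\]
When $t_i=1$ we have $s\in[0,1]$, and this expression is at least $\tau s+\kappa_i(1-s)$. It equals $\tau$ at $t=\mathbf 1$ and $\kappa_i$ at $t=\be_i$. Hence $T_i(\zeta)=\min\{\tau,\kappa_i\}=\zeta_i$, and part~(i) follows from Theorem~\ref{thm:main}.

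Let $S=\{i:a_i\ge\tau\}$. For $\alpha=1$ this set is empty. For $\alpha<1$, \eqref{eq:tau} gives $\tau(1-\alpha|S|)\ge(1-\alpha)a_p>0$. In both cases
\begin{equation}\label{eq:S}
 \alpha|S|<1 .
\end{equation}
Write $\Psi(\omega)$ for the right side of \eqref{eq:omega}. It is Lipschitz with constant $\alpha|S|$, so $\omega-\Psi(\omega)$ is strictly increasing and has a unique zero.

\medskip\noindent\emph{Step 2: part~\textnormal{(ii)} when $\alpha=1$ or $\gamma\ge0$.}
Here $S$ is empty by \eqref{eq:taucases}, so it suffices to show that $u_i\asymp1$ a.e.\ on $\{t_i>0\}$. Fix some $j\ne i$.

If $\alpha=1$, insert the bound $|\log L|\le C(1+t_j)+G$ into \eqref{eq:ELKL}. If $\alpha<1$ and $\gamma\ge0$, then $L\lesssim e^{a_jt_j/2}$, and so $u_i\lesssim\int L\dd\pi_{-i}\lesssim1$. For the lower bound, restrict \eqref{eq:EL} to the set \eqref{eq:fixedset}, on which $L\ge c$ whenever $t_i>0$.

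\medskip\noindent\emph{Step 3: a discrete system when $\alpha<1$ and $\gamma<0$.}
For integers $n\ge0$, define
\[
 P_j(n)=\pi_j(t_j>n),\qquad W_j(n)=\int_{t_j>n}u_j^\alpha\dd\pi_j,\qquad
 U_i(n)^{1-\alpha}=\sum_{k=0}^nh(k)^{1-\alpha}\prod_{j\ne i}W_j(k).
\]
These numbers are positive and finite, and $U_i$ is non-decreasing. By hypothesis, $P_j(n)=e^{-a_jn}n^{b_j+o(1)}$.

Since $\gamma<0$, we have $h(s)^{1-\alpha}\asymp\sum_{0\le k<s}h(k)^{1-\alpha}$ for $s>0$. Suppose that $n<t_i\le n+1$. By \eqref{eq:h} and Tonelli's theorem, the part of the integral in \eqref{eq:EL} on which all $t_j>0$ is comparable to $U_i(n)^{1-\alpha}$. On the remaining part $L\le C$, and $\int u_j^\alpha\dd\pi_j\le1$, so that part contributes at most a constant multiple of $U_i(0)^{1-\alpha}$. Hence $u_i\asymp U_i(n)$ a.e.\ on $\{n<t_i\le n+1\}$, uniformly in $n$. It follows that, for $\eta\in\{\alpha,1\}$,
\begin{equation}\label{eq:shell}
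 U_j(n)^\eta P_j(n)\lesssim\int_{t_j>n}u_j^\eta\dd\pi_j\lesssim\sum_{l\ge n}U_j(l)^\eta P_j(l).
\end{equation}

We now remove the exponential rates. Put
\[
 \sigma_j=a_j-\zeta_j,\qquad Y_j(n)=e^{-\sigma_jn}U_j(n),\qquad V_j(n)=e^{\kappa_jn}W_j(n).
\]
The first inequality in \eqref{eq:shell} with $\eta=1$, together with part~(i), gives $Y_j(n)\le e^{o(n)}$. Since $\kappa_j=a_j-\alpha\sigma_j$, the case $\eta=\alpha$ reads
\begin{equation}\label{eq:V}
 (n+2)^{b_j+o(1)}Y_j(n)^\alpha\le V_j(n)\le\sum_{l\ge n}e^{-\kappa_j(l-n)}(l+2)^{b_j+o(1)}Y_j(l)^\alpha .
\end{equation}
In particular $V_j(n)\le e^{o(n)}$.

Equation \eqref{eq:tau} says that $\tau=(1-\alpha)\gamma+\sum_j\kappa_j$. The $k$th term in the sum defining $U_i^{1-\alpha}$ is therefore
\[
 e^{(\kappa_i-\tau)k}H_i(k),\qquad H_i(k)=(1+k)^{(1-\alpha)\beta}\prod_{j\ne i}V_j(k).
\]
For $i\notin S$ we have $\sigma_i=0$ and $\kappa_i=a_i<\tau$. The series then converges, and $Y_i\asymp1$. For $i\in S$ we have $\kappa_i-\tau=(1-\alpha)\sigma_i$, so
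\begin{equation}\label{eq:Y}
 Y_i(n)^{1-\alpha}=\sum_{k=0}^ne^{-(1-\alpha)\sigma_i(n-k)}H_i(k).
\end{equation}

\medskip\noindent\emph{Step 4: polynomial bounds.}
We claim that $n^{-C}\le Y_i(n)\le n^C$ for all $i$ and all $n\ge2$. We may assume that $S$ is nonempty.

Let $Y_*(n)=\min_{i\in S}Y_i(n)>0$. Keep only the term $k=n$ in \eqref{eq:Y}, and use the lower bound in \eqref{eq:V}. This gives $Y_*(n)^{1-\alpha}\ge n^{-C}Y_*(n)^{\alpha(|S|-1)}$. The claimed lower bound follows from \eqref{eq:S}.

For the upper bound, put $\varrho=\alpha(|S|-1)/(1-\alpha)$, which lies in $[0,1)$ by \eqref{eq:S}. Choose $\lambda>1$ with $\lambda\varrho<1$. For real $s\ge2$, let $Z(s)$ be the maximum of $1$ and the numbers $Y_i(n)$ with $i\in S$ and $n\le s$. Then $\log Z(s)=O(s)$.

Consider the sum in \eqref{eq:V} for $n\le s$. The terms with $l>\lambda n$ have $l-n\ge(1-1/\lambda)l$. Because $Y_j(l)\le e^{o(l)}$, their total is bounded uniformly in $n$. The other terms have $l\le\lambda s$. Hence $V_j(n)\le s^CZ(\lambda s)^\alpha$ for $j\in S$, and $V_j(n)\le s^C$ for $j\notin S$. By \eqref{eq:Y},
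\[
 Z(s)\le s^CZ(\lambda s)^\varrho,\qquad s\ge2 .
\]
Iterating $N$ times gives
\[
 \log Z(s)\le C\sum_{l=0}^{N-1}\varrho^l\log(\lambda^ls)+\varrho^N\log Z(\lambda^Ns).
\]
The last term is $O((\lambda\varrho)^Ns)$ and vanishes as $N\to\infty$. Thus $\log Z(s)=O(\log s)$, as claimed.

\medskip\noindent\emph{Step 5: the logarithmic exponents.}
Let $\overline\chi_i$ and $\underline\chi_i$ be the upper and lower limits of $b_i+\log Y_i(n)/\log n$. They are finite by Step~4, and both equal $b_i$ for $i\notin S$. Put
\[
 \overline\omega=(1-\alpha)b_p+\alpha\sum_j\overline\chi_j,\qquad
 \overline\xi_i=\overline\omega-(1-\alpha)b_i-\alpha\overline\chi_i,
\]
and define $\underline\omega$ and $\underline\xi_i$ in the same way from the lower limits. By \eqref{eq:V} and $b_p=\beta+\sum_jb_j$,
\[
 k^{\underline\xi_i+o(1)}\le H_i(k)\le k^{\overline\xi_i+o(1)} .
\]

If $a_i>\tau$, then $\sigma_i>0$ and the weights in \eqref{eq:Y} decay geometrically. So
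\[
 (1-\alpha)(\overline\chi_i-b_i)\le\overline\xi_i,\qquad(1-\alpha)(\underline\chi_i-b_i)\ge\underline\xi_i .
\]
If $a_i=\tau$, the weights are all $1$. The sum is at least its first term, and at least its part over $n/2\le k\le n$. So
\[
 (1-\alpha)(\overline\chi_i-b_i)\le(\overline\xi_i+1)_+,\qquad(1-\alpha)(\underline\chi_i-b_i)\ge(\underline\xi_i+1)_+ .
\]
Rearranging gives $\overline\chi_i\le\chi_i(\overline\omega)$ and $\underline\chi_i\ge\chi_i(\underline\omega)$ for every $i$. Hence $\overline\omega\le\Psi(\overline\omega)$ and $\underline\omega\ge\Psi(\underline\omega)$, which means that $\overline\omega\le\omega\le\underline\omega$. Each function $\chi_i$ is non-decreasing, so $\overline\chi_i\le\chi_i(\omega)\le\underline\chi_i$, and the three numbers coincide.

Finally, \eqref{eq:shell} with $\eta=1$ and $\zeta_i>0$ gives
\[
 q_i(t_i>n)=e^{-\zeta_in}n^{\chi_i(\omega)+o(1)} .
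\]
Monotonicity of the ball mass extends this from the radii $e^{-n}$ to all radii.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:iff}}

\begin{proof}
If $\alpha=1$ or $\gamma\ge0$, then \eqref{eq:taucases} gives $a_i<\tau$ for all $i$. Hence $a_q=a_p-\gamma$, and $b_q=b_p-\beta$ under the hypothesis of part~(ii). Otherwise $\tau<\sum_ja_j$, and since $K\ge2$ this implies $a_q=\sum_j\min\{a_j,\tau\}>\tau$. By \eqref{eq:tau}, $(1-\alpha)a_p=\tau-\alpha a_q<(1-\alpha)a_q$. Thus $a_q>a_p$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
We use the extremiser as a change of density, an idea familiar from Maurey's factorisation theorem \cite{Maurey}. Let $A=A_\alpha(q,p)=e^{-(1-\alpha)\mathcal J_\alpha(p)}$ and $m=q^\alpha p^{1-\alpha}/A$. By Lemma~\ref{lem:stationary}, $m$ has marginals $q_i$.

Fix $v\in\Q_1$. Let $u_i$ and $\tilde u_i$ be the densities of $q_i$ and $v_i$ with respect to $\nu_i=q_i+v_i$. Put $\nu=\bigotimes_i\nu_i$, $u=\prod_iu_i$ and $\tilde u=\prod_i\tilde u_i$. Let $f$ be the density of the part of $p$ that is absolutely continuous with respect to $\nu$. Comparing $q$ with $\bigotimes_i((1-\varepsilon)q_i+\varepsilon v_i)$ gives
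\[
 A\ge(1-\varepsilon)^{K\alpha}A+\varepsilon^{K\alpha}\int_{\{u=0\}}\tilde u^\alpha f^{1-\alpha}\dd\nu .
\]
Since $K\alpha<1$, letting $\varepsilon\downarrow0$ shows that the integral is zero. H\"older's inequality with weights $1-K\alpha,\alpha,\dots,\alpha$ now gives
\[
 (v^\alpha p^{1-\alpha})(E)=A\int_E\prod_i\Bigl(\frac{\tilde u_i}{u_i}\Bigr)^\alpha\dd m
 \le A\,m(E)^{1-K\alpha}\prod_i\Bigl(\int\frac{\tilde u_i}{u_i}\dd q_i\Bigr)^\alpha
 \le A\,m(E)^{1-K\alpha}.
\]
The left side equals $p(E)^{1-\alpha}A_\alpha(v,p(\cdot\mid E))$. Taking the supremum over $v$ yields
\[
 m(E)^{1-K\alpha}\ge\Bigl(p(E)\,e^{\mathcal J_\alpha(p)-\mathcal J_\alpha(p(\cdot\mid E))}\Bigr)^{1-\alpha}.
\]
Because $q(E)=\prod_im_i(E_i)\ge m(E)^K$, this proves \eqref{eq:cover}. Taking $E=Q_r$ and letting $r\downarrow0$ gives \eqref{eq:coverMI}. Both sharpness claims are proved in Example~\ref{ex:cubes}.
\end{proof}

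\end{document}
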